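# Pure Transformers with Linearly Many Tokens Are Complete on Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure transformers aligned with the $k$-dimensional Weisfeiler–Leman algorithm ($k$-WL) pay for their expressivity with $n^k$ tokens. The sparse $(2,1)$-GT has tokens only for nodes and edges, but its known guarantee does not separate one long cycle from two shorter ones. We show that on planar graphs it is as expressive as the entire hierarchy. For every $N$, a single parameterization with one head and $\operatorname{polylog}N$ width, depth and parameter count maps two planar graphs on at most $N$ nodes to the same multiset of tokens exactly when they are isomorphic. This holds for every choice of node identifiers, without preprocessing or randomness. The core of the proof is a deterministic algorithm that canonically labels planar graphs in polylogarithmic parallel time with near-linear work. The best previous polylogarithmic-time isomorphism test known to us, due to Gazit and Reif in 1990, is randomized and uses about $n^{3/2}$ processors.

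## 1 Introduction

Message-passing graph neural networks are bounded in expressivity by the 1-WL (Morris et al., 2019; Xu et al., 2019). Pure transformers pass this bound through their tokenization, leaving attention unchanged (Kim et al., 2022). Müller and Morris (2024) showed that a pure transformer on $k$-tuples, the $k$-GT, simulates the $k$-WL, and asked for expressive pure transformers that remain feasible. The model they pre-train is the $(2,1)$-GT, which has linearly many tokens and is aligned with one of the weakest levels of the hierarchy.

Planar graphs, which include most molecules, show the gap between the two goals. The 4-WL identifies every planar graph (Kiefer et al., 2019, where it is called 3-dimensional). Simulating it takes $n^4$ tokens and $n^8$ attention scores per layer. The sparse $(k,s)$-hierarchy of Morris et al. (2022) does not close the gap. For $s\ge2$ it uses at least $n^2$ tuples. For $s=1$ and fixed $k$, it cannot separate a long cycle from two cycles of half the length, because its tuples and their neighborhoods are local.

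With node identifiers, a transformer separates graphs trivially, but it then also separates isomorphic ones. The difficulty is to be complete and invariant at once, at a small size.

**Present work** We ask:

> *Can a small pure transformer on node and edge tokens match the whole Weisfeiler–Leman hierarchy on planar graphs while remaining exactly invariant?*

Theorem 1 shows that it can. The transformer computes a canonical labeling of its input. Since it has only $n\operatorname{polylog}n$ memory and polylogarithmic depth, we need a parallel canonization algorithm with near-linear work, which Theorem 3 provides.

The main new ingredient is geometric. In a large grid-like region no local rule breaks symmetry, and color refinement may need polynomially many rounds to reach the interior. We prove that from every vertex of nonnegative curvature, an irregularity can be reached, if one exists, by a walk made of only three periodic pieces. Such walks can be followed by pointer doubling. By Euler's formula, a constant fraction of the vertices have nonnegative curvature.

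**Related work** PlanE (Dimitrov et al., 2023) is complete on planar graphs. It uses a dedicated architecture and receives graph decompositions and canonical walks from a quadratic-time preprocessing step. Random node features give universality (Abboud et al., 2021), with invariance only in distribution and no comparable size bound. Soeteman et al. (2026) study message passing under invariance to identifiers. Yehudai et al. (2025) use linear width to gather a sparse graph into one token. The view of transformers as parallel machines is due to Sanford et al. (2024), and our Proposition 9 is a variant of their simulation at polylogarithmic width.

Planar isomorphism takes linear sequential time (Hopcroft and Wong, 1974). Miller and Reif (1991) gave a parallel algorithm with a large polynomial number of processors. Gazit and Reif (1998; conference version 1990) reduced this to $O(n^{3/2}\sqrt{\log n})$ using randomness. Later results place the problem in logarithmic space (Datta et al., 2009) and bound the number of WL iterations logarithmically (Verbitsky, 2007; Grohe and Kiefer, 2021), without near-linear work.

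We borrow three ideas from this literature:

- shrinking a map canonically until it is uniform (Hopcroft and Wong, 1974; Kawarabayashi et al., 2020);
- deducing symmetry from local uniformity on the sphere (Hopcroft and Tarjan, 1973);
- reducing in parallel to 3-connected graphs (Miller and Reif, 1991).

## 2 Background

We consider graphs with $n\le N$ nodes, no isolated nodes, and node labels $\ell(v)$ of $O(\log N)$ bits. Throughout, *polylog* means $(\log N)^{O(1)}$.

**Transformers** As in Müller and Morris (2024), a layer with one head computes
$$\mathbf X\mapsto \mathsf{FFN}\Big(\mathbf X+\mathsf{softmax}\big(\mathbf X\mathbf W^Q(\mathbf X\mathbf W^K)^T/\sqrt{d_k}\big)\,\mathbf X\mathbf W^V\mathbf W^O\Big).$$
Our FFNs are ReLU networks with one hidden layer.

The $(2,1)$-GT has a token for every pair $(u,v)$ with $u=v$ or $uv\in E(G)$. A planar graph thus has fewer than $7n$ tokens. As structural embedding we allow any injective map $\mathrm{id}\colon V(G)\to\{\pm1\}^{3\lceil\log_2N\rceil}$. Such a map is node-identifying in the sense of Müller and Morris. We do not need it to be adjacency-identifying. The initial embedding of $(u,v)$ is the zero-padded concatenation of $\mathrm{id}(u)$, $\mathrm{id}(v)$ and the bits of $\ell(u)$ and $\ell(v)$. We write $\mathcal T(G,\mathrm{id})$ for the multiset of final embeddings.

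**Canonical labelings** A *canonical labeling* numbers the nodes of an arbitrarily encoded input so that isomorphic inputs become identical after renumbering. The renumbered input, written as a string, is its *form*. We order strings first by length and then lexicographically. The *rank* of a string in a collection is its position among the distinct strings of the collection.

**Parallel algorithms** A deterministic PRAM algorithm with $O(\log N)$-bit words is *efficient* if, on inputs of size $s\le N^{O(1)}$, it takes polylog time with $s\cdot$polylog processors. Efficient algorithms can be composed and run side by side. We use the following standard efficient routines (JáJá, 1992):

- prefix sums, sorting and pointer doubling;
- connected components and blocks;
- Euler tours, which give preorder numbers, subtree sizes and centers of trees.

Strings can be ranked efficiently in their total length, by grouping them by length and using a sorting network with parallel comparisons.

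## 3 Expressive power of transformers on planar graphs

### 3.1 Transformers that are complete and invariant

The following is our main result; see Section 4 for the proof.

**Theorem 1.** *For every $N$ there is a parameterization of the $(2,1)$-GT with one head and polylog width, depth and number of parameters such that, for all planar graphs $G,H$ with at most $N$ nodes and all injective identifiers,*
$$\mathcal T(G,\mathrm{id}_G)=\mathcal T(H,\mathrm{id}_H)\iff G\simeq H.$$
*The final embedding of $(u,v)$ is the binary encoding of $(\lambda(u),\lambda(v),\ell(u),\ell(v))$, where $\lambda$ is a canonical labeling.*

The theorem has three immediate consequences.

**Corollary 2.** *On planar graphs with at most $N$ nodes:*

1. *This transformer separates every pair that the $k$-WL separates, for all $k$ and any number of iterations.*
2. *Every isomorphism-invariant function is a function of its output.*
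3. *Further transformer layers followed by pooling give an exactly invariant model, whatever their weights.*

| Transformer | Tokens | Width of construction | Guarantee on planar graphs |
|---|---|---|---|
| $(2,1)$-GT (Müller and Morris) | $O(n)$ | $\Omega(n)$ | $(2,1)$-LWL, incomplete |
| 4-GT (Müller and Morris, with Kiefer et al.) | $n^4$ | $\Omega(n)$ | complete |
| $(2,1)$-GT (Theorem 1) | $O(n)$ | polylog | complete |

*Table 1: Guarantees for pure transformers.*

These resources are close to the minimum. There are $2^{\Omega(n)}$ non-isomorphic trees, so a complete output with polylog bits per token needs $n/$polylog tokens. Under the one-versus-two-cycles conjecture, transformers of this size need logarithmic depth to tell one cycle from two (Sanford et al., 2024).

### 3.2 Canonical labeling with near-linear work

Theorem 1 rests on the following algorithmic result; see Appendix C for the proof.

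**Theorem 3.** *Planar graphs have a deterministic canonical labeling that takes $\operatorname{polylog}n$ parallel time and $n\operatorname{polylog}n$ work. Hence planar graph isomorphism is decidable within the same bounds.*

The central case concerns embedded graphs in which every vertex orders its edges.

**Definition 4 (Port graph).** A *port graph* is a connected vertex-labeled multigraph embedded in the oriented sphere, where each vertex of degree $d$ numbers its half-edges $1,\dots,d$ counterclockwise. These numbers are its *ports*. Isomorphisms preserve labels and ports.

A word $w$ of port numbers describes a walk from a vertex $v$. We write $vw$ for its endpoint, provided all the required ports exist. A facial walk that arrives at port $j$ leaves by port $j+1$, taken cyclically.

For a port $i$ of $v$, let $i^*$ be the port at which its edge arrives. Let $f_i$ be the length of the facial walk leaving $v$ by $i$. The *type* $\tau(v)$ consists of the label of $v$, its degree $d$, and the pairs $(i^*,f_i)$ for $i\in[d]$. The *curvature* of $v$ is
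$$\kappa(v)=1-\sum_{i=1}^d\Big(\frac12-\frac1{f_i}\Big).$$

A port graph is *uniform* if all its vertices have the same type. It is *reduced* if it has no loops and at most two edges between any two vertices.

Our algorithm contracts edges until the graph is uniform. The first lemma says that at this point no symmetry is left to break canonically.

**Lemma 5.** *The automorphisms of a uniform port graph are transitive on its vertices.*

The next two lemmas give fast progress before that point.

**Lemma 6.** *There is an absolute constant $\varepsilon>0$ such that, in every reduced port graph with at least two vertices, at least an $\varepsilon$-fraction of the vertices have nonnegative curvature. All such vertices have degree at most 12.*

Call a word *$K$-periodic* if it is a possibly empty prefix of $www\cdots$, for some word $w$ over $[12]$ of length at most $K$. Call it *$K$-straight* if it is a concatenation of three $K$-periodic words. Prefixes and suffixes of $K$-straight words are $K$-straight.

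**Lemma 7 (Escape lemma).** *There is an absolute constant $K$ such that, in every reduced port graph that is not uniform, every vertex of nonnegative curvature has a $K$-straight walk to a vertex of another type.*

Intuitively, a region of constant type looks like a Cayley graph. Nonnegative curvature forces the group to be virtually abelian of rank at most two. Two straight lines and a bounded correction therefore reach everything. See Appendix A for the proofs of all three lemmas.

The lengths of these walks give a canonical potential, along which a constant fraction of the vertices can be contracted at once. After $O(\log n)$ phases we obtain the following; see Appendix B.

**Proposition 8.** *Port graphs have an efficient canonical labeling.*

## 4 Implementation details

It remains to run the algorithm in a standard transformer; see Appendix D.

**Proposition 9.** *Suppose an efficient algorithm maps a sorted array of $M\le N^2$ distinct $O(\log N)$-bit records to an array of $M$ records of $O(\log N)$ bits. Then there is a one-head transformer with polylog width, depth and number of parameters that, given the input records as tokens in any order, writes the $i$-th output record into the token holding the $i$-th smallest input record.*

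*Proof of Theorem 1.* The initial tokens are distinct records that list the nodes and edges of $G$. Apply Proposition 9 to the algorithm that computes $\lambda$ by Theorem 3 and replaces each identifier by its canonical number. The output multiset is the renumbered labeled graph. It is the same for isomorphic inputs, and it determines the input up to isomorphism. ∎

Binary node indices can serve as identifiers, so no eigendecomposition is needed. All weights are multiples of $1/2$ of polylog magnitude. Attention outputs are needed only to additive error $1/8$, so $O(\log N)$ bits of precision suffice.

## 5 Conclusion

On planar graphs, node and edge tokens suffice for the expressivity of the whole Weisfeiler–Leman hierarchy, with exact invariance and polylogarithmically many parameters. The proof also brings the work of polylogarithmic-time planar isomorphism testing within polylogarithmic factors of optimal.

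The result is asymptotic. Its constants and exponents are large and unoptimized, its weights depend on $N$, and we make no claim that training finds them. It leaves open whether $O(\log n)$ layers suffice, and whether Theorem 1 extends to every proper minor-closed class.

## References

- Abboud, Ceylan, Grohe, Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
- Datta, Limaye, Nimbhorkar, Thierauf, Wagner. Planar graph isomorphism is in log-space. CCC, 2009.
- Dimitrov, Zhao, Abboud, Ceylan. PlanE: Representation learning over planar graphs. NeurIPS, 2023.
- Fussell, Ramachandran, Thurimella. Finding triconnected components by local replacement. SIAM J. Comput., 1993.
- Gazit, Reif. A randomized parallel algorithm for planar graph isomorphism. J. Algorithms, 1998.
- Grohe, Kiefer. Logarithmic Weisfeiler–Leman identifies all planar graphs. ICALP, 2021.
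- Higuchi. Combinatorial curvature for planar graphs. J. Graph Theory, 2001.
- Hopcroft, Tarjan. A $V\log V$ algorithm for isomorphism of triconnected planar graphs. JCSS, 1973.
- Hopcroft, Wong. Linear time algorithm for isomorphism of planar graphs. STOC, 1974.
- JáJá. *An Introduction to Parallel Algorithms.* 1992.
- Kawarabayashi, Mohar, Nedela, Zeman. Automorphism groups of maps in linear time. arXiv:2008.01616, 2020.
- Kiefer, Ponomarenko, Schweitzer. The Weisfeiler–Leman dimension of planar graphs is at most 3. J. ACM, 2019.
- Kim et al. Pure transformers are powerful graph learners. NeurIPS, 2022.
- Klein, Reif. An efficient parallel algorithm for planarity. JCSS, 1988.
- Leighton. *Introduction to Parallel Algorithms and Architectures.* 1992.
- Miller, Reif. Parallel tree contraction, part 2: Further applications. SIAM J. Comput., 1991.
- Morris et al. Weisfeiler and Leman go neural. AAAI, 2019.
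- Morris, Rattan, Kiefer, Ravanbakhsh. SpeqNets: Sparsity-aware permutation-equivariant graph networks. ICML, 2022.
- Müller, Morris. Aligning transformers with Weisfeiler–Leman. ICML, 2024.
- Sanford, Hsu, Telgarsky. Transformers, parallel computation, and logarithmic depth. ICML, 2024.
- Scott. The geometries of 3-manifolds. Bull. London Math. Soc., 1983.
- Soeteman, Benedikt, Grohe, ten Cate. How expressive are graph neural networks in the presence of node identifiers? arXiv:2601.21882, 2026.
- Tutte. *Connectivity in Graphs.* 1966.
- Verbitsky. Planar graphs: Logical complexity and parallel isomorphism tests. STACS, 2007.
- Whitney. 2-isomorphic graphs. Amer. J. Math., 1933.
- Xu, Hu, Leskovec, Jegelka. How powerful are graph neural networks? ICLR, 2019.
- Yehudai et al. Depth-width tradeoffs for transformers on graph tasks. NeurIPS, 2025.

## A Curvature and straight walks

### A.1 Proof of Lemma 5

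All vertices have the same degree, the same map $i\mapsto i^*$ and the same face lengths. So every word over the ports can be followed from every vertex. Moreover, a word that describes a backtrack or a facial walk at one vertex does so at every vertex.

The sphere is simply connected. Hence every closed walk can be reduced to the empty walk by inserting and deleting backtracks and facial walks, traversed in either direction. It follows that a word closed at one vertex is closed at all vertices.

Fix vertices $u,v$. Let $w^{-1}$ denote $w$ reversed, with every letter starred. If $uw=uw'$, then $w(w')^{-1}$ is closed at $u$, hence at $v$, and so $vw=vw'$. Thus $uw\mapsto vw$ is well defined. It preserves ports and labels, and it is onto by connectivity. It is therefore an automorphism taking $u$ to $v$. ∎

### A.2 Proof of Lemma 6

Each face of length $f$ contributes $f$ terms $1/f$ to the total curvature. Euler's formula therefore gives $\sum_v\kappa(v)=2$. There are no loops, so $f_i\ge2$ and $\kappa(v)\le1$.

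Let $r$ be the number of ports of $v$ with $f_i\ge3$. Each lowers $\kappa(v)$ by at least $1/6$, and the other ports contribute nothing. So $\kappa(v)\ge0$ implies $r\le6$.

If $f_i=2$, then ports $i-1$ and $i$ lead to the same neighbor. When $d\ge3$, two cyclically consecutive ports of this kind would give three parallel edges. Hence $d\le2$ or $d\le2r$, which proves the degree bound.

Negative curvatures are bounded away from zero (cf. Higuchi, 2001). Indeed, $r\ge7$ gives $\kappa(v)\le-1/6$. For fixed $r\le6$, the curvature is $1-r/2$ plus a sum of $r$ unit fractions. Such sums contain no infinite strictly increasing sequence, since every sequence has a subsequence in which all denominators are nondecreasing. Thus there is an absolute $\eta>0$ such that $\kappa(v)<0$ implies $\kappa(v)\le-\eta$.

If $p$ of the $q$ vertices have nonnegative curvature, then $2\le p-\eta(q-p)$. So $p\ge q\eta/(1+\eta)$. ∎

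### A.3 Proof of Lemma 7

We use the following classical facts (Scott, 1983, §2). A closed orientable 2-orbifold of nonnegative Euler characteristic is one of:

- a torus;
- a sphere with at most two cone points;
- a sphere with cone orders $(2,2,p)$, $(2,3,3)$, $(2,3,4)$, $(2,3,5)$, $(2,3,6)$, $(2,4,4)$, $(3,3,3)$ or $(2,2,2,2)$.

Its fundamental group is finite if the characteristic is positive, and contains $\mathbb Z^2$ with finite index if the characteristic is zero.

**Step 1: finitely many groups.** A *pattern* consists of an integer $1\le d\le12$, an involution $*$ of $[d]$, and a positive integer $o_z$ for every cycle $z$ of the permutation $\pi(i)=i^*+1\pmod d$, subject to
$$1-\frac d2+\sum_z\frac1{o_z}\ge0.\tag{1}$$
Read each cycle $z$ as a word starting at its least element. Associate with the pattern the group
$$\Gamma=\big\langle\,1,\dots,d\ \big|\ ii^*\ (i\in[d]),\ \ z^{o_z}\ (o_z\le6)\,\big\rangle.\tag{2}$$
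Only finitely many presentations arise in this way.

We claim that $\Gamma$ has an abelian subgroup of finite index generated by at most two elements. Take one vertex with $d$ ports in cyclic order. Join ports $i\ne i^*$ by a loop. At each port $i=i^*$, attach an edge ending in a cone point of order 2. The boundary components of this ribbon graph correspond to the cycles $z$. Cap each with a disc containing a cone point of order $o_z$, where order 1 means an ordinary point.

The result is a closed orientable orbifold whose Euler characteristic is the left side of (1). By van Kampen's theorem, $\Gamma$ is the fundamental group of this orbifold with its cone points of order greater than 6 removed. If there are no such points, the claim follows from the facts above. Otherwise the orbifold is a sphere with at most two cone points or with orders $(2,2,p)$. After the removal, its group is finite cyclic, $\mathbb Z$, or $\mathbb Z_2*\mathbb Z_2$. Each has a cyclic subgroup of finite index, which proves the claim.

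**Step 2: the constant.** For each presentation, choose possibly empty words $a,b$ that generate such a subgroup. Choose a finite set $U$ of words representing its right cosets, including the empty word. Define inverse words as in A.1. The following finitely many identities hold in $\Gamma$:

1. $ce=ec$, for $c\in\{a,a^{-1}\}$ and $e\in\{b,b^{-1}\}$;
2. $cc^{-1}$ equals the empty word, for $c\in\{a,a^{-1},b,b^{-1}\}$;
3. for each $u\in U$ and $i\in[d]$, one identity $ui=a^{p'}b^{q'}u'$ with $p',q'\in\mathbb Z$ and $u'\in U$.

Because of the relators $ii^*$, the monoid presented by (2) is already the group $\Gamma$. So each identity has a derivation by inserting and deleting relators. Fix these derivations. Let $K\ge12$ bound the length of every word occurring in them, over all the presentations. In particular, $|a|,|b|\le K$.

**Step 3: a trapped vertex yields a pattern.** Let $v$ have type $\tau$ and $\kappa(v)\ge0$. By Lemma 6, its degree $d$ is at most 12. Suppose that no $K$-straight walk from $v$ reaches another type. We show that the graph is uniform. By induction on length, every $K$-straight word over $[d]$ can be followed from $v$ and visits only vertices of type $\tau$.

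The neighbors of $v$ have type $\tau$, so $*$ is an involution of $[d]$. As long as it stays in type $\tau$, the facial walk leaving $v$ by port $i$ uses the ports $i,\pi(i),\pi^2(i),\dots$. This word is $K$-periodic, so the whole face has type $\tau$. Consequently $\pi^{f_i}(i)=i$ and $f_{\pi(i)}=f_i$.

Thus for each cycle $z$ of $\pi$ there is a positive integer $o_z$ with $f_i=o_z|z|$ for all $i\in z$. The left side of (1) equals $\kappa(v)$, so these data form a pattern. Take its $a$, $b$ and $U$.

**Step 4: the type fills the graph.** Call a vertex $x$ *deep* if all vertices within distance $K$ of it have type $\tau$. Follow a word of length at most $K$ from a deep vertex. Any relator inside the word traces a backtrack or a complete facial walk, so deleting the relator does not change the endpoint. Hence the two sides of each identity in Step 2 lead from a deep vertex to the same endpoint.

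For $p,q\in\mathbb Z$, put $x_{p,q}=va^pb^q$. The word $a^pb^qw$ is $K$-straight whenever $|w|\le K$, so every $x_{p,q}$ is deep. The identities of kind 2 give
$$x_{p,q}\,b^{\pm1}=x_{p,q\pm1},\qquad x_{p,0}\,a^{\pm1}=x_{p\pm1,0}.$$
Those of kind 1 then give $x_{p,q}\,a^{\pm1}=x_{p\pm1,q}$, by induction on $|q|$. Finally, those of kind 3 give
$$x_{p,q}\,u\,i=x_{p+p',\,q+q'}\,u'.$$
So the set $\{x_{p,q}u: p,q\in\mathbb Z,\ u\in U\}$ contains $v$ and is closed under taking neighbors. By connectivity it is the whole graph. All its members have type $\tau$, so the graph is uniform. ∎

## B Canonizing port graphs

We prove Proposition 8. Let $P$ be a port graph. We maintain a spanning forest of $P$ whose trees, called *cells*, are rooted. Initially every vertex is a cell.

The *position* of a vertex is its preorder number in its cell, with children visited in port order. The *address* of a half-edge is the pair consisting of its vertex's position and its port.

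### B.1 The skeleton

Contract every cell within the embedding. For each ordered pair $(C,C')$ of distinct adjacent cells, mark the edge from $C$ to $C'$ whose half-edge in $C$ has the least address. Delete all unmarked edges, including all loops. At each cell, number the remaining half-edges counterclockwise, starting from the one of least address.

The result $Q$ is connected and spherical, has no loops, and has at most two edges between any two vertices. It is thus a reduced port graph, which we call the *skeleton*.

The labels of $Q$ retain the information that was removed. The *description* of a cell $C$ lists its vertices in order of position. For each vertex it records the label and, for each of its ports:

- the address of the opposite half-edge;
- the number 0 if that half-edge lies in $C$, and otherwise the least port of $C$ in $Q$ that leads to the cell containing it.

The descriptions have linear total length. We label each vertex of $Q$ by the rank of its description.

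Every automorphism $\theta$ of $Q$ lifts to an automorphism of $P$: send the vertex at position $j$ of $C$ to the vertex at position $j$ of $\theta C$. Indeed, $C$ and $\theta C$ have the same description, and $\theta$ commutes with following ports of $Q$. So the lift preserves labels, ports and the pairing of half-edges. It also maps roots to roots.

### B.2 One phase

If $Q$ is uniform, stop. Otherwise, for each vertex $v$ of $Q$, let $\delta(v)$ be the least length of a $K$-straight walk from $v$ to a vertex of another type, or $\infty$ if there is none. The *key* of $v$ is the pair (rank of $\tau(v)$, $\delta(v)$). Keys are ordered lexicographically.

If $\delta(v)<\infty$, then $v$ has a neighbor with a different key. To see this, consider the next vertex on a shortest walk. Either it has another type, or the rest of the walk shows that it has smaller $\delta$. By Lemmas 6 and 7, at least an $\varepsilon$-fraction of the vertices have such a neighbor.

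Count the vertices that have a neighbor of smaller key, and those that have a neighbor of larger key. Choose the direction with the greater count, preferring "smaller" in a tie. Every vertex with a neighbor in that direction selects its least port leading to one.

Keys are strictly monotone along the selected edges, and each vertex selects at most one edge. So these edges form a forest in which every tree has exactly one vertex that selected nothing. Add the corresponding edges of $P$ to the spanning forest. Each merged cell inherits the root of the cell that selected nothing.

The number of cells is multiplied by at most $1-\varepsilon/2$. The process therefore stops after $O(\log N)$ phases.

### B.3 A phase is efficient

Positions come from Euler tours. The cyclic orders after contraction, and the face lengths, come from pointer doubling on half-edges. Marking and ranking use sorting.

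To compute $\delta$, let $\delta_j$ be the corresponding distance for walks made of $j$ periodic pieces. Then $\delta_0=\infty$ and $\delta_3=\delta$. A shortest walk changes type only in its last step.

For each word $w$ over $[12]$ of length at most $K$, follow $www\cdots$ from $v$ until a port is missing or the type changes. This produces candidate values:

- each vertex $y$ of type $\tau(v)$ reached after $h\ge0$ steps gives $h+\delta_{j-1}(y)$;
- a change of type at step $h$ gives $h$.

The value $\delta_j(v)$ is the least candidate over all $w$. For fixed $w$, the walk iterates a partial function on pairs (vertex, position in $w$), of which there are at most $K|V(Q)|$. Pointer doubling therefore computes the minima for all $v$ in $O(\log N)$ rounds. There are only constantly many words $w$.

### B.4 The labeling

Every step is defined through ports, labels, counts and ranks. So the process commutes with isomorphisms.

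Run it once. When it stops, $Q$ is uniform. By Lemma 5 and the lifting in B.1, all roots lie in one orbit of the automorphism group of $P$.

Choose any root $r$, and append to each label a bit that marks $r$. Run the process again from the beginning. The cell containing $r$ now always has a unique description, so this run stops only when a single cell remains. Output the positions in that cell.

To see that this labeling is canonical, let $P\simeq P'$, with chosen roots $r$ and $r'$. Any isomorphism maps the roots of the first run on $P$ to those of the first run on $P'$. Composing it with an automorphism gives an isomorphism that maps $r$ to $r'$. The second run commutes with this isomorphism, so the two forms are equal. ∎

## C From port graphs to planar graphs

In this appendix, graphs may carry labels both on nodes and on ordered adjacent pairs.

### C.1 Three-connected graphs and cycles

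A planar embedding can be computed efficiently (Klein and Reif, 1988). For a 3-connected planar graph it is unique up to reflection (Whitney, 1933), and the same holds for a cycle.

For each of the two mirror images, form the *truncation*. Its vertices are the ordered adjacent pairs $(u,v)$, labeled by the labels of $u$ and of $(u,v)$. Port 1 leads to $(v,u)$. Ports 2 and 3 lead to the counterclockwise successor and predecessor of $(u,v)$ around $u$.

The truncation is a port graph. Isomorphisms between truncations correspond exactly to graph isomorphisms that preserve labels and cyclic orders.

Canonize both truncations by Proposition 8, and take one with the least form. Order the nodes $u$ by the least number given to a pair $(u,v)$. By uniqueness of the embedding, this is an efficient canonical labeling. For graphs with at most two nodes, we try all numberings.

### C.2 Gluing

The *torso* of a bag in a tree decomposition is the subgraph it induces, with its intersections with adjacent bags completed to cliques. We call the added edges *virtual*.

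**Lemma 10.** *Suppose that labeled graphs from a class $\mathcal K$ have an efficient canonical labeling. Suppose that the graphs of a class $\mathcal G$ have efficiently computable tree decompositions, preserved by isomorphisms, in which adjacent bags share one or two nodes and the torsos lie in $\mathcal K$ and have linear total size. Then labeled graphs from $\mathcal G$ have an efficient canonical labeling.*

*Proof.* Root the decomposition at its center. If there are two centers, try both and keep the lesser form. For a bag $t$, let $A_t$ be its intersection with its parent, which is empty at the root. Let $G_t$ be the subgraph induced by the bags in its subtree.

The *level* of $t$ is $\lfloor\log_2(\text{number of bags in its subtree})\rfloor$. At most one child of $t$ has the same level as $t$. So the tree splits into maximal paths of constant level.

We process these paths by increasing level. For the top bag $t$ of each path, and each ordering $\alpha$ of $A_t$, we compute a numbering of $G_t$ that begins with $\alpha$. We ensure that the resulting form $\Phi(t,\alpha)$ is *invariant*: it is unchanged when the graph, the root, $t$ and $\alpha$ are transported by an isomorphism. At the root this proves the lemma.

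Let $t_1,\dots,t_p$ be a path, listed from the top. Call the children off the path *light*. They are tops of paths of lower level, so their forms are available.

*Decorated torsos.* Let $\alpha$ order $A_{t_i}$ and let $\beta$ order $A_{t_{i+1}}$, with $\beta$ empty for $i=p$. Rank the forms of the light children of $t_i$ among themselves. Then attach the following records to the torso of $t_i$:

- A node $v$ records its label, its positions in $\alpha$ and $\beta$ if any, and the multiset of ranks of $\Phi(s,(v))$ over light children $s$ with $A_s=\{v\}$.
- An ordered adjacent pair $(u,v)$ records its label, or that it is virtual, and the multiset of ranks of $\Phi(s,(u,v))$ over light children $s$ with $A_s=\{u,v\}$.

Replace each record by its rank among the records arising at $t_i$ over the at most four choices of $(\alpha,\beta)$. Both dictionaries, from ranks to forms and from ranks to records, are invariant. Let $c_i(\alpha,\beta)$ be the canonical form of the decorated torso.

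*Choosing the orderings.* Given $\alpha_1$, choose $\alpha_2,\dots,\alpha_p$ to minimize
$$\big(c_1(\alpha_1,\alpha_2),\ c_2(\alpha_2,\alpha_3),\ \dots,\ c_p(\alpha_p,\varnothing)\big)\tag{3}$$
lexicographically, breaking ties arbitrarily. The minimal sequence is invariant. To compute it, keep a minimizing choice for each dyadic interval and each of the at most four pairs of end orderings. Two intervals are merged by trying the at most two middle orderings. This takes $O(\log N)$ efficient rounds.

*Numbering.* Form a list of nodes, with repetitions, that starts with $\alpha_1$. For $i=1,\dots,p$:

1. Append the nodes of $t_i$ in the canonical order of its chosen decorated torso. This order induces an ordering $\beta_s$ of $A_s$ for each light child $s$.
2. Sort the light children by the positions of $\beta_s$ in the torso and then by $\Phi(s,\beta_s)$, breaking ties arbitrarily.
3. For each light child in this order, append the nodes of $G_s$ as numbered for $(s,\beta_s)$.

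All parts of the list are built in parallel. Number the nodes of $G_{t_1}$ by first occurrence.

The bags $t_i$ and the graphs $G_s$ form a tree decomposition of $G_{t_1}$. Its pieces cover all edges, and the records give the positions at which adjacent pieces are identified. Tied children have the same attachment and the same form. So the renumbered graph is determined by the sequence (3) and the dictionaries, and it is therefore invariant.

Finally, there are $O(\log N)$ levels, and the subtrees below the tops of one level are disjoint. Each level thus handles data of linear total size, and the algorithm is efficient. ∎

### C.3 Proof of Theorem 3

A 2-connected graph has a unique decomposition into 3-connected components, cycles and bonds (Tutte, 1966). It has linear total size and is efficiently computable (Fussell et al., 1993). Viewed as a tree decomposition, it has adjacent bags sharing two nodes, and every torso is 3-connected, a cycle or a single edge. The torsos of a planar graph are planar. So C.1 and Lemma 10 give an efficient canonical labeling of labeled 2-connected planar graphs.

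Apply Lemma 10 again to the tree whose bags are the blocks and the cut nodes. This covers connected planar graphs. For a general planar graph, canonize the components, sort them by their forms, and number them consecutively. Taking $N=n$ gives the stated bounds. ∎

## D Simulation by a pure transformer

We prove Proposition 9. Between layers, every token holds a $0/1$ vector with a constant coordinate 1 and with scratch coordinates set to zero. A first FFN converts the input to this format.

**Local computation** With $\mathbf W^V=\mathbf 0$, a layer evaluates one level of a Boolean circuit inside every token, using $\mathrm{ReLU}(x+y-1)$ for AND and $1-x$ for NOT. So any circuit of polylog size can be applied tokenwise.

**Reading** Let each token have a key $x\in\{\pm1\}^B$ and a query $y\in\{0,\pm1,\pm2\}^B$, both linear in its stored bits, where $B=O(\log N)$. Scale $\mathbf W^Q$ by an integer so that the logits are $\Lambda\langle y,x\rangle$ with $\Lambda\ge\ln(8N^2)$.

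The inner products are integers. So the tokens that do not maximize a query's score receive total attention weight at most $Me^{-\Lambda}\le1/8$. If all maximizers hold the same value string, the head writes that string into the scratch coordinates with error at most $1/8$. The FFN applies
$$z\mapsto\mathrm{ReLU}(2z-\tfrac12)-\mathrm{ReLU}(2z-\tfrac32),$$
which recovers a bit exactly from any error up to $1/4$.

**Addresses** Use the distinct input records, written with signs, as keys. For $j=B,B-1,\dots,0$, each token computes the number $n_j$ of tokens that share its first $j$ bits, and its own rank among them, counted from zero. For $j=B$ these values are 1 and 0.

To pass from $j$ to $j-1$, a token with key $x$ uses the query
$$(2x_1,\dots,2x_{j-1},-x_j,0,\dots,0).$$
The maximizers are the tokens that share its first $j-1$ bits and differ in bit $j$, if such tokens exist. Otherwise they are the tokens that share its first $j$ bits.

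In both cases the maximizers agree on bit $j$ and on $n_j$, so the token can read these values. If the bit differs from its own, it adds the count it read to its own count. If its own bit is the larger one, it also adds that count to its rank.

At the end, every token knows $M$ and its rank. Using ranks as keys, it can now read the state of any token whose rank it names.

**Running the algorithm** A PRAM computation with work $W$ and time $T$ can be simulated deterministically on a hypercube with $O(W)$ nodes, each holding $O(1)$ words, in $T\operatorname{polylog}W$ steps. Memory accesses are resolved by bitonic sorting and prefix computations (Leighton, 1992, Chapter 3). We may assume that each step communicates along a single dimension.

Let $M'$ be the largest power of two not exceeding $M$. Use a hypercube with $M'2^e$ nodes, where $2^e$ is polylog and independent of $M$. The token of rank $i<M'$ stores the $2^e$ nodes whose addresses begin with $i$.

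A hypercube step then consists of local computation and at most one read from another token. The dimension and the partner's rank are computed locally from $M$, the token's rank and the step number. Padding with idle steps makes the number of layers independent of $M$.

To load the input, the token of rank $i<M'$ also reads the record of rank $i+M'$, if it exists. The hypercube can move records to any required layout by sorting. At the end, each token reads its output record and clears all other coordinates.

The width, the number of layers and the size of each FFN are polylog. Hence so is the number of parameters. ∎
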